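\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\TV}{\operatorname{TV}}

\title{The cost of stabilizing a scalar linear system with the minimum number of bits: a phase transition in the noise tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scalar system $X_{n+1}=aX_n+Z_n-U_n$, with $a\ge1$, is controlled using one of $M$ symbols per step. For independent noise with bounded $\alpha$-th moments, it is known that every moment of order $\beta<\alpha$ can be kept bounded if $M>a$. We determine how large the bound has to be. Let $\tau=M/(M-a)$. If the initial state and the noises are independent with tails $O(t^{-\alpha})$, a deterministic scheme keeps the $L^\beta$ norm of the state within a constant times $\tau$, $\tau\log(e\tau)$ or $\tau^{(\beta+1)/\alpha}$, according as $\alpha$ is above, at or below $\beta+1$. For i.i.d.\ noise with a smooth power-law density we prove matching lower bounds in all three cases. The constants are independent of $a$ and $M$. When $M=a\ge2$, the same three functions of time give the optimal order of growth. We also prove, for nonconstant i.i.d.\ noise, a conjecture of Kostina, Peres, Ranade and Sellke: if the initial state has a density, then even stability in probability requires $M>a$.
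\end{abstract}

\begin{IEEEkeywords}
Linear stochastic control, data rate theorem, rate-cost tradeoff, heavy tails.
\end{IEEEkeywords}

\section{Introduction}
We ask how small the state of an unstable system can be kept when the feedback rate is barely sufficient for stability. The system is
\begin{equation}\label{eq:system}
X_{n+1}=aX_n+Z_n-U_n ,
\end{equation}
where $a\ge1$ and, unless stated otherwise, $X_1,Z_1,Z_2,\dots$ are independent. For an integer $M\ge2$, an \emph{$M$-bin causal quantizer-controller} sends a symbol $S_n=\mathsf f_n(X^n)\in[M]=\{1,\dots,M\}$ at time $n$ and applies the control $U_n=\mathsf g_n(S^n)$. Here $X^n=(X_1,\dots,X_n)$, and $\mathsf f_n,\mathsf g_n$ are measurable. We write $\|X\|_\beta=(\E|X|^\beta)^{1/\beta}$. Logarithms are natural.

Kostina, Peres, Ranade and Sellke \cite{KPRS} showed that $M=\lfloor a\rfloor+1$ bins suffice to keep $\|X_n\|_\beta$ bounded when $X_1$ and the $Z_n$ have bounded $\alpha$-th moments and $0<\beta<\alpha$. To describe the size of the bound, put, for $M\ge a$,
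\[
\epsilon=1-\frac aM,\qquad \tau_n=\min\Big\{n,\frac1\epsilon\Big\},
\]
with $\tau_n=n$ if $\epsilon=0$. For $\tau\ge1$ put
\begin{equation}\label{eq:Lambda}
\Lambda(\tau)=\begin{cases}
\tau,&\alpha>\beta+1,\\
\tau\log(e\tau),&\alpha=\beta+1,\\
\tau^{(\beta+1)/\alpha},&\beta<\alpha<\beta+1.
\end{cases}
\end{equation}
Our main results are the following two theorems.

\begin{thm}[achievability]\label{thm:ach}
Let $0<\beta<\alpha$, and suppose that for all $n$ and all $t>0$,
\begin{equation}\label{eq:tail}
\PP[|X_1|>t]\le t^{-\alpha},\qquad \PP[|Z_n|>t]\le t^{-\alpha}.
\end{equation}
For every $M\ge a$ there is an $M$-bin causal quantizer-controller with
\[
\|X_n\|_\beta\le C\Lambda(\tau_n)\quad\text{for all }n,
\]
where $C$ depends only on $\alpha$ and $\beta$.
\end{thm}

\begin{thm}[converse]\label{thm:conv}
Let $0<\beta<\alpha$. Let the $Z_n$ be i.i.d.\ with a continuously differentiable density $g$ such that, for some $\theta>0$ and all $z$,
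\begin{equation}\label{eq:g}
\theta\le(1+|z|)^{1+\alpha}g(z)\le1/\theta,\qquad |g'(z)|\le g(z)/\theta .
\end{equation}
For any law of $X_1$ and any $M\ge a$, every $M$-bin causal quantizer-controller has
\[
\limsup_{n\to\infty}\frac{\|X_n\|_\beta}{\Lambda(\tau_n)}\ge c,
\]
where $c>0$ depends only on $\alpha,\beta,\theta$.
\end{thm}

Bounded $\alpha$-th moments imply \eqref{eq:tail} after a change of units, so Theorem~\ref{thm:ach} contains the achievability theorem of \cite{KPRS}. Under that moment hypothesis the exponent $\max\{1,(\beta+1)/\alpha\}$ cannot be lowered, as Theorem~\ref{thm:conv} with a slightly larger $\alpha$ shows.

Student's $t$ law with $\alpha$ degrees of freedom satisfies \eqref{eq:g}. For this noise and $X_1=0$, the two theorems determine the optimal steady-state cost up to constant factors for all $M>a$. For instance, if $2<\alpha<3$, the optimal mean-square cost has order $\epsilon^{-6/\alpha}$.

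For bounded noise, the threshold $M>a$ goes back to \cite{Baillieul,WB}, and the optimal worst-case bound on the state is proportional to $1/\epsilon$ \cite{NFZE}. Nair and Evans \cite{NE} and Y\"uksel \cite{Yuksel} obtained mean-square stability for unbounded noise with adaptive quantizers. These works and \cite{KPRS} do not identify the order of the cost near the threshold. The binary scheme of \cite{KPRS}, for example, tests for overflow once in $k\gtrsim1/\epsilon$ steps and zooms out by a factor of at least $2^k$. The tradeoff between the rate and the attainable $\beta$-th moment is posed as a question in the conclusion of \cite{KPRS}.

The rate-cost bound of Kostina and Hassibi \cite{KH} gives $\limsup_n\|X_n\|_2\gtrsim\epsilon^{-1/2}$. It depends on the noise only through its variance and entropy power, so it does not detect the transition in \eqref{eq:Lambda}. Other work on the cost concerns quantizer design for log-concave noise \cite{Khina}, the high-rate limit \cite{KY}, and coding under an average rate constraint \cite{KH,ACK}.

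For stability in probability, converses that exclude $M<a$ appear in \cite{Matveev,KPRS}. It is conjectured in \cite[Sec.~III]{KPRS} that $M=a$ is impossible too. Theorem~\ref{thm:weak} below proves this for every nonconstant i.i.d.\ noise; for zero noise it is false. Theorem~\ref{thm:ball} gives a rate when the noise has a uniform component.

Our scheme is an adaptive compander in the sense of Bennett \cite{Bennett}. It has no overflow test. It borrows successive refinement of a nonuniform quantizer from \cite{NE}, splitting at quantiles from Horstein \cite{Horstein}, and random offsets from dithered quantization \cite{Ziv}. The offsets are fixed to deterministic values at the end. The main new ingredient is a rule for widening the compander that dominates the effect of the noise on the density of the state. The quantitative converses rest on inequalities that charge every sharp edge made by the quantizer to an increase of a R\'enyi-type entropy. Their form is modeled on the Lasota--Yorke inequality for expanding maps \cite{LY}.

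Section~\ref{sec:ach} presents and analyzes the scheme. Section~\ref{sec:conv} proves the converses. Section~\ref{sec:gen} contains partial extensions to dependent noise and to vector systems. Three analytic lemmas are proved in the Appendix. Throughout,
\[
p=\beta+1 .
\]

\section{Achievable scheme}\label{sec:ach}
In this section, constants $C,C_1,C_2$ depend only on $\alpha$ and $\beta$. We use that $\Lambda(\tau)/\tau$ is nondecreasing and $\Lambda(2\tau)\le C\Lambda(\tau)$.

\subsection{The idea}
We start with a heuristic. Suppose the controller confines the state to an interval of length $L$. One step of quantization and expansion shortens the interval by $\epsilon L$, so bounded noise can be absorbed with $L\approx1/\epsilon$.

With unbounded noise, some quantization points must be kept outside the interval, and only a fraction of order $\epsilon$ can be spared. A disturbance of size $L$ has probability about $L^{-\alpha}$. It moves the state to a region where the points are $1/\epsilon$ times sparser, and recovery takes about $1/\epsilon$ steps. Such events contribute $L^{-\alpha}\epsilon^{-1}(L/\epsilon)^\beta$ to the $\beta$-th moment. This is at most $L^\beta$ only if $L\ge\epsilon^{-p/\alpha}$. The two requirements on $L$ cross at $\alpha=p$, where all intermediate sizes of disturbance matter and produce the logarithm.

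To handle all sizes together, we replace the interval by a function that describes the density of quantization points.

\subsection{The algorithm}
We may assume that $\epsilon\le1/2$. Indeed, if $M>2a$ we use only $\lfloor2a\rfloor$ symbols, for which $\epsilon\in[1/4,1/2]$ and $\Lambda(\tau_n)\le C$.

A \emph{profile} is an integrable function $h\colon\R\to[0,1]$ that is nondecreasing on $(-\infty,x_0]$ and nonincreasing on $[x_0,\infty)$ for some $x_0$, called a mode. For $r\ge0$ let
\[
h^{(r)}(x)=\sup_{|y-x|\le r}h(y).
\]
This is a profile with the same mode, and $\int h^{(r)}\le\int h+2r$. Set
\[
\gamma=\frac{\alpha+\beta}{2\beta}>1,\qquad \kappa=\frac{\alpha}{\alpha-\beta\gamma},\qquad G=(4e^\kappa)^{1/\beta}.
\]
Integrating \eqref{eq:tail} gives, for $Z=Z_n$ or $Z=X_1$ and $r>0$,
\begin{equation}\label{eq:kappa}
\E\big[(|Z|/r)^{\beta\gamma}\,1\{|Z|>r\}\big]\le\kappa r^{-\alpha}.
\end{equation}

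Time is divided into rounds. Round $i=0,1,\dots$ has length
\[
T_i=\min\{Q^i,T_*\},\qquad Q=\lceil2G\rceil,\qquad T_*=\lceil\epsilon^{-1}\log(2G)\rceil,
\]
with $T_*=\infty$ if $\epsilon=0$. In a round of length $T$, put $r_T=T^{p/\alpha}$ and
\[
\psi(r)=\begin{cases}\min\{1,r^{-\alpha/p}\},&0\le r\le r_T,\\ T^{-1}(r_T/r)^\gamma,&r>r_T.\end{cases}
\]
Let $R$ be an auxiliary random variable with $\PP[R>r]=\psi(r)$, and define
\[
\cK h(x)=\E\,h^{(R)}(x),\qquad K=2\,\E R,\qquad D=pTK(M/a)^T .
\]
Integrating $\psi$ shows that $TK\le C\Lambda(T)$. Since $(M/a)^T\le e^{2\epsilon T}\le C$, we have
\begin{equation}\label{eq:DK}
D+TK\le C_1\Lambda(T).
\end{equation}

The quantizer and the controller share a positive profile $\lambda_n$ with mode $0$, determined by $S^{n-1}$. Initially $\lambda_1(x)=\min\{1,|x|^{-\gamma}\}$. Each round has an offset $\eta\in[-D/2,D/2]$, a constant to be chosen in the analysis. A round that starts at time $m$ runs as follows.

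\begin{enumerate}
\item Put $Y_0=X_m-\eta$ and $\mu_0=(\min\{1,G\lambda_m\})^{(D/2)}$. For $j\ge1$ write $Y_j=X_{m+j}$ and $\mu_j=\lambda_{m+j}$. Perform the next three steps for $j=0,\dots,T-1$.
\item Divide $\R$ into $M$ closed intervals with disjoint interiors, on which $\mu_j$ has equal integrals. The quantizer sends the index of the leftmost interval $J$ that contains $Y_j$.
\item Let $u$ be $a$ times the point of $J$ nearest to $0$. The control is $u+a\eta$ if $j=0$, and $u$ otherwise. Thus $Y_{j+1}=aY_j-u+Z_{m+j}$.
\item For a profile $h$, let $\tilde h(x)=(h1_J)((x+u)/a)$, which is again a profile. Both parties set $\mu_{j+1}=\cK\tilde\mu_j$.
\end{enumerate}

\subsection{Overview of the analysis}
Let $\ell_n=\int\lambda_n$ and $V_n=\lambda_n(X_n)^{-\beta}$. Since $\lambda_n$ has mode $0$, we have $|x|\lambda_n(x)\le\ell_n$, and hence
\begin{equation}\label{eq:XV}
|X_n|^\beta\le\ell_n^\beta V_n .
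\end{equation}
We will show that $\ell_n\le C\Lambda(\tau_n)$ always, and that $\E V_n\le C$.

Step 1 divides large values of $V_n$ by $G^\beta$. The main task is to show that a whole round of noise increases $V_n$ by only a constant factor on average. Disturbances larger than $r_T$ are rare enough to be paid for one at a time. For the smaller ones we bound the density of the state by a multiple of the $p$-th power of a profile. This expresses the fact that the state is seldom near the edge of its cell.

\subsection{Precise analysis}
\begin{lemma}\label{lem:K}
If $h$ is a profile, then $\cK h\ge h$ is a profile with the same mode, and
\begin{equation}\label{eq:K1}
\int\cK h\le\int h+K,\qquad \cK h(x+z)\ge\psi(|z|)\,h(x).
\end{equation}
If $\PP[|\xi|>r]\le\psi(r)^p$ for all $r\ge0$, then
\begin{equation}\label{eq:K2}
\E\big[h^{(|\xi|)}(x)^p\big]\le(\cK h(x))^p .
\end{equation}
\end{lemma}
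\begin{proof}
The first claims follow by averaging the properties of $h^{(r)}$ and noting that $h^{(R)}(x+z)\ge h(x)$ when $R\ge|z|$.

For \eqref{eq:K2}, let $\phi(r)=h^{(r)}(x)$. Each set $\{\phi>v\}$ is empty or a half-line, and $\psi$ is continuous. Hence $\PP[\phi(|\xi|)>v]\le\PP[\phi(R)>v]^p$. By Minkowski's integral inequality,
\[
\|\phi(|\xi|)\|_p\le\int_0^\infty\PP[\phi(|\xi|)>v]^{1/p}\,dv\le\E\phi(R).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
Consider a round of length $T$ starting at time $m$, with all earlier offsets fixed. If $\eta$ is uniform on $[-D/2,D/2]$ and independent of $X_1$ and the noise, then
\[
\E\Big[\max_{1\le j\le T}V_{m+j}\,\Big|\,X^m\Big]\le2e^\kappa\big(1+G^{-\beta}V_m\big).
\]
\end{lemma}
\begin{proof}
Let $B_j=Z_{m+j}1\{|Z_{m+j}|>r_T\}$. Condition on $X^m$ and on $B_0,\dots,B_{T-1}$. The noises of the round remain independent. Conditioning on $|Z_{m+j}|\le r_T$ can only decrease tail probabilities, so if $B_j=0$, then $Z_{m+j}$ satisfies the hypothesis of \eqref{eq:K2}.

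Define profiles $h_j$ by
\[
h_0=1_{[X_m-D/2,\,X_m+D/2]},\qquad
h_{j+1}=\begin{cases}\cK\tilde h_j,&B_j=0,\\ \tilde h_j(\cdot-B_j),&B_j\ne0.\end{cases}
\]
Under our conditioning, $h_j$ and $\mu_j$ are functions of the first $j$ symbols of the round. Let
\[
b_j=\min\{1,G\lambda_m(X_m)\}\prod_{i<j}\psi(|B_i|).
\]
We claim the following for every string $s$ of $j$ symbols.
\begin{enumerate}
\item[(a)] $\mu_j\ge b_jh_j$ everywhere.
\item[(b)] On the event that the round begins with $s$, the variable $Y_j$ has a subprobability density at most $h_j^p/(Da^j)$.
\end{enumerate}
Both hold for $j=0$ by Step 1. Claim (a) propagates because $\cK$ is monotone and homogeneous; when $B_j\ne0$ we also use the second inequality in \eqref{eq:K1}. For (b), once the next symbol is specified, the density of $aY_j-u$ is at most $\tilde h_j^p/(Da^{j+1})$. If $B_j\ne0$, the noise translates this bound. If $B_j=0$, we use $\tilde h_j(x-z)\le\tilde h_j^{(|z|)}(x)$ and \eqref{eq:K2}.

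By (b), $W_j=h_j(Y_j)^{-\beta}$ is almost surely finite. We have $W_0=1$, and $W_{j+1}=W_j$ if $B_j\ne0$. Suppose that $B_j=0$, and fix a string of $j+1$ symbols of positive probability. Write $h=\tilde h_j$, $H=\cK h>0$ and $\xi=Z_{m+j}$. The contribution of this string to $\E(W_{j+1}-W_j)_+$ is at most
\[
\frac1{Da^{j+1}}\int\E\Big(h(x-\xi)^pH(x)^{-\beta}-h(x-\xi)\Big)_+dx .
\]
The positive part vanishes unless $h(x-\xi)>H(x)$, in which case it is at most $H(x)^{-\beta}(h(x-\xi)^p-H(x)^p)$. In all cases it is at most $H(x)^{-\beta}(h^{(|\xi|)}(x)^p-h(x)^p)$. By \eqref{eq:K2}, its expectation is at most
\[
H(x)^{-\beta}\big(H(x)^p-h(x)^p\big)\le p\,\big(H(x)-h(x)\big).
\]
The right side has integral at most $pK$. There are at most $M^{j+1}$ strings, so under our conditioning
\[
\E\max_{j\le T}W_j\le1+\frac{pK}{D}\sum_{j=1}^T(M/a)^j\le2 .
\]

By (a), $V_{m+j}\le b_T^{-\beta}W_j$ for $1\le j\le T$. It remains to average over the independent variables $B_i$. By \eqref{eq:kappa},
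\[
\E\,\psi(|B_i|)^{-\beta}\le1+T^\beta\kappa r_T^{-\alpha}=1+\kappa/T .
\]
Therefore $\E[b_T^{-\beta}\mid X^m]\le e^\kappa(1+G^{-\beta}V_m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Choose the offsets one round at a time. By Lemma~\ref{lem:round} and Fubini's theorem, some constant value of $\eta$ gives
\[
\E\max_{1\le j\le T}V_{m+j}\le2e^\kappa+\tfrac12\E V_m .
\]
By \eqref{eq:kappa}, $\E V_1\le1+\kappa\le4e^\kappa$. We thus obtain a deterministic scheme with $\E V_n\le4e^\kappa$ for all $n$.

Next, $\int\mu_0\le G\ell_m+D$ and $\int\mu_{j+1}\le(a/M)\int\mu_j+K$. By \eqref{eq:DK}, in round $i$,
\begin{equation}\label{eq:mass}
\ell_{m+j}\le(a/M)^jG\ell_m+C_1\Lambda(T_i),\qquad1\le j\le T_i .
\end{equation}
Let $C_2=2C_1+G\ell_1$. We show by induction that $\ell_{m+T_i}\le C_2\Lambda(T_i)$. This holds for $i=0$. For $i\ge1$, either $T_i=Q^i$, and then $G\Lambda(T_{i-1})\le\Lambda(T_i)/2$, or $T_i=T_*$, and then $(a/M)^{T_i}G\le1/2$. In both cases \eqref{eq:mass} gives the bound $(C_2/2+C_1)\Lambda(T_i)$, which completes the induction.

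By \eqref{eq:mass} again, $\ell_{m+j}\le C\Lambda(T_i)$ throughout round $i$. Since $T_i\le Qm$ and $\epsilon T_i\le C$, we get $\ell_n\le C\Lambda(\tau_n)$ for all $n$. Now apply \eqref{eq:XV}.
\end{proof}

\section{Converse}\label{sec:conv}
All our converses use the same description of an arbitrary scheme. Let $f_s$ be the subprobability density of $X_n$ on the event $\{S^{n-1}=s\}$. Its $M$ successors at time $n+1$ are obtained by three operations:
\begin{enumerate}
\item \emph{dilate} $f_s$ to $a^{-1}f_s(\cdot/a)$;
\item \emph{split} the result into a sum of $M$ nonnegative functions, according to the value of $S_n$;
\item \emph{convolve} each part with the law of $Z_n$, and translate it by the control.
\end{enumerate}
This holds for quantizers with any memory, because $Z_n$ is independent of $(X_n,S^n)$. Our functionals are translation invariant, so the controls play no further role.

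\subsection{Moments under power-law noise}
Here $c,C>0$ depend only on $\alpha,\beta,\theta$ unless stated otherwise. By \eqref{eq:g}, the convolution $\varphi$ of a finite positive measure with $g$ satisfies $|\varphi'|\le\varphi/\theta$. In particular,
\begin{equation}\label{eq:harnack}
\varphi(x)\le C\varphi(y)\quad\text{whenever }|x-y|\le1 .
\end{equation}

Let $q\in[1/p,\,2/(p+1)]$; all constants will be uniform in $q$. Put $\sigma=\alpha q$ and $\sigma_0=\min\{\alpha/p,1/2\}\le\sigma$. Let $w(t)=|t|^{-1-\sigma_0}$ for $0<|t|<1$, and $w(t)=|t|^{-1-\sigma}$ for $|t|\ge1$. For integrable $f\ge0$, define
\[
\Phi(f)=\int f^q,\qquad \omega(f,t)=\int|f(x)^q-f(x-t)^q|\,dx,\qquad \cP(f)=\int\omega(f,t)w(t)\,dt .
\]
Thus $\Phi$ measures the spread of $f$, and $\cP$ measures the size of its edges. Dilation multiplies $\Phi$ by $a^{1-q}$. It multiplies $\cP$ by at most $a^{1-q-\sigma_0}$, because $aw(at)\le a^{-\sigma_0}w(t)$.

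The next two lemmas say that creating edges increases the spread, and that a localized density has large edges. Both are proved in the Appendix.

\begin{lemma}\label{lem:edge}
Let $f=\sum_if_i$ be a finite sum of nonnegative integrable functions with $\Phi(f_i*g)<\infty$. Then $d=\sum_i\Phi(f_i*g)-\Phi(f)\ge0$. For every $\zeta>0$,
\[
\sum_i\cP(f_i*g)\le(1+\zeta)\cP(f)+C_\zeta\,d,
\]
where $C_\zeta$ depends only on $\zeta,\alpha,\beta,\theta$.
\end{lemma}

\begin{lemma}\label{lem:sob}
Let $\Psi(x)=\int_0^x(1+u)^{-\sigma}du$. If a probability density $\varphi$ satisfies \eqref{eq:harnack} and has mass at least $1/2$ on an interval of length $\ell\ge1$, then $\cP(\varphi)\ge c\,\ell^{-q}\Psi(\ell)$.
\end{lemma}

We apply them in a time window in which the symbols have nearly maximal entropy.

\begin{lemma}\label{lem:window}
Assume the hypotheses of Theorem~\ref{thm:conv} and $\epsilon\le1/4$. Let $m\ge2$ and $T\ge1$ be integers with $\epsilon T\le1$ and
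\begin{equation}\label{eq:def}
H(S_m,\dots,S_{m+T-1}\mid S^{m-1})\ge T\log M-H_0 .
\end{equation}
Then $\max_{m\le n\le m+2T}\|X_n\|_\beta\ge c\Lambda(T)$, where $c$ may also depend on $H_0$.
\end{lemma}
\begin{proof}
Let $L$ be the larger of this maximum and $1$. For $n\ge2$ the density of $X_n$ is at most $1/\theta$, so $\|X_n\|_\beta\ge c$. It therefore suffices to prove $L\ge c\Lambda(T)$, and we may assume $L\le\Lambda(T)$. Note that $a\ge3/2$ and $(M/a)^T\le e^2$. Choose
\[
\delta=T^{-1/2},\qquad q=\frac{1+\delta}{p+\delta},\qquad\text{so that}\qquad\frac{\beta q}{1-q}=1+\delta,\qquad1\le pq\le1+\delta .
\]
For $0\le j\le T$, let $\varphi_j$ be the conditional density of $X_{m+j}$ given $S^{m+j-1}$. Let $\pi_j$ be the conditional probability of the realized string $(S_m,\dots,S_{m+j-1})$ given $S^{m-1}$, so that $\E[1/\pi_j]\le M^j$. Define
\[
\Phi_j=\E\big[(a^j\pi_j)^{q-1}\Phi(\varphi_j)\big],\qquad\cP_j=\E\big[(a^j\pi_j)^{q-1}\cP(\varphi_j)\big].
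\]
Equivalently, $\Phi_j=a^{-j(1-q)}\E\sum_{s\in[M]^j}\Phi(f_s)$, where the $f_s$ are the subprobability densities of $X_{m+j}$ conditional on $S^{m-1}$. The same holds for $\cP_j$.

\emph{Step 1: $\Phi_T\le CL^{\beta q}$.} Put $N=M^T$ and $\Gamma=\int_{-N}^N\varphi_T^{1/p}$. Condition on $S^{m+T-1}$ and on $Z_{m+T},\dots,Z_{m+2T-1}$. Then $X_{m+T}$ still has density $\varphi_T$. There are at most $N$ possible sequences of the next $T$ controls, so
\[
|X_{m+2T}|\ge a^T\operatorname{dist}(X_{m+T},\mathcal C)
\]
for a fixed set $\mathcal C$ of at most $N$ points.

Partition $[-N,N)$ into unit intervals $I$, and let $k_I=1+|\mathcal C\cap I|$. Then $\sum_Ik_I\le3N$. The set $\mathcal C$ cuts $I$ into at most $k_I$ gaps, so by convexity $\int_I\operatorname{dist}(x,\mathcal C)^\beta dx\ge ck_I^{-\beta}$. By \eqref{eq:harnack} and H\"older's inequality,
\[
\int\varphi_T(x)\operatorname{dist}(x,\mathcal C)^\beta dx\ge c\sum_Ik_I^{-\beta}\sup_I\varphi_T\ge c\,(3N)^{-\beta}\,\Gamma^p .
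\]
Since $N\le e^2a^T$, it follows that $\E\Gamma^p\le CL^\beta$.

On $[-N,N]$ we use $\varphi_T^q\le\varphi_T+\varphi_T^{1/p}$. Outside it we use H\"older's inequality and $\int_{|x|>N}|x|^{-1-\delta}dx\le2\sqrt T\,2^{-\sqrt T}\le2$. This gives
\[
\Phi(\varphi_T)\le1+\Gamma+2\Big(\int|x|^\beta\varphi_T(x)\,dx\Big)^q .
\]
As $1<1/q\le p$ and $L\ge1$, we get $\|\Phi(\varphi_T)\|_{1/q}\le CL^{\beta q}$. Hence
\[
\Phi_T\le\big(\E[(a^T\pi_T)^{-1}]\big)^{1-q}\,\|\Phi(\varphi_T)\|_{1/q}\le CL^{\beta q}.
\]

\emph{Step 2: $\sum_{j=1}^T\cP_j\le C\Phi_T$.} By concavity of $x^q$, splitting and convolving cannot decrease the sum of the values of $\Phi$. Thus $\Phi_j$ is nondecreasing, and it is finite by Step 1. Also $\omega(\varphi_j,t)\le\min\{2,|t|/\theta\}\Phi(\varphi_j)$, so $\cP_j\le C\Phi_j$.

Fix $\zeta>0$ with $\vartheta=(1+\zeta)(3/2)^{-\sigma_0}<1$. Applying Lemma~\ref{lem:edge} to each dilated $f_s$ gives
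\[
\cP_{j+1}\le\vartheta\cP_j+C(\Phi_{j+1}-\Phi_j).
\]
Sum over $0\le j<T$ and use $\cP_0\le C\Phi_T$.

\emph{Step 3: $\cP_j\ge cL^{-q}\Psi(L)$.} Each symbol has entropy at most $\log M$, so \eqref{eq:def} gives $\E\log(M^j\pi_j)\le H_0$ for all $j\le T$. The negative part of this logarithm has mean at most $\E[(M^j\pi_j)^{-1}]\le1$. By Markov's inequality, each of the events
\[
M^j\pi_j\le e^{4(H_0+1)},\qquad\int|x|^\beta\varphi_j(x)\,dx\le4L^\beta
\]
has probability at least $3/4$. On the first, $(a^j\pi_j)^{q-1}\ge c$. On the second, $\varphi_j$ has mass at least $1/2$ on $[-8^{1/\beta}L,8^{1/\beta}L]$. Lemma~\ref{lem:sob}, applied on their intersection, gives the claim.

The three steps yield $T\Psi(L)\le CL^{pq}$. Since $1\le L\le\Lambda(T)$, we have $(1+L)^\delta\le C$. Using $pq\le1+\delta$ and $\sigma\le(1+\delta)\alpha/p$, we obtain
\[
T\int_0^L(1+u)^{-\alpha/p}du\le CL .
\]
In every case this implies $L\ge cT$. If $\alpha=p$, it then implies $L\ge cT\log(1+cT)$. If $\alpha<p$, it implies $L^{\alpha/p}\ge cT$. Thus $L\ge c\Lambda(T)$.
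\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
If $\epsilon>1/4$, then $\tau_n\le4$, and the bound $\|X_n\|_\beta\ge c$ suffices. Let $\epsilon\le1/4$. We may assume $\|X_n\|_\beta\le\Lambda(\tau_n)$ for all large $n$, since otherwise the upper limit is at least $1$.

The density of $X_2$ is at most $1/\theta$, and each later step divides the supremum of every $f_s$ by at least $a$. So the joint density of $(X_{n+1},S^n)$ is at most $a^{1-n}/\theta$. Writing $\mathsf h$ for differential entropy, we get, for large $n$,
\[
H(S^n)+\mathsf h(X_{n+1}\mid S^n)\ge(n-1)\log a+\log\theta .
\]
The maximum entropy bound under a moment constraint gives $\mathsf h(X_{n+1}\mid S^n)\le\log\|X_{n+1}\|_\beta+C$. Hence $\cD_n=n\log M-H(S^n)$ satisfies
\[
0\le\cD_n\le2\epsilon n+\log\Lambda(\tau_{n+1})+O(1),
\]
where $O(1)$ is bounded in $n$ but may depend on $a$. Condition \eqref{eq:def} says that $\cD_{m+T-1}-\cD_{m-1}\le H_0$.

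If $\epsilon>0$, take $T=\lfloor1/\epsilon\rfloor$. Then $\limsup_i\cD_{iT}/i\le2$. So \eqref{eq:def} holds with $m=iT+1$ and $H_0=3$ for infinitely many $i$.

If $\epsilon=0$, then $\limsup_i\cD_{2^i}/i\le C$. So \eqref{eq:def} holds with $T=2^i$, $m=T+1$ and $H_0=C+1$ for infinitely many $i$.

In both cases $\tau_n\le4T$ for $m\le n\le m+2T$, and Lemma~\ref{lem:window} completes the proof.
\end{proof}

\subsection{Stability in probability}
Following \cite{KPRS}, call the system \emph{stabilizable in probability} if some scheme achieves $\limsup_n\PP[X_n\in I]>0$ for some bounded interval $I$.

\begin{thm}\label{thm:weak}
Let $X_1$ have a density, and let the $Z_n$ be i.i.d.\ and not almost surely constant. If $M\le a$, then every $M$-bin causal quantizer-controller has $\PP[X_n\in I]\to0$ for every bounded interval $I$. Thus stability in probability requires $M\ge\lfloor a\rfloor+1$.
\end{thm}

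The noise may be discrete and need not have any moments. Constant noise has to be excluded: if $Z_n=0$, $M=a$ and $X_1$ is uniform on $[0,1)$, then $U_n=\lfloor aX_n\rfloor$ keeps the state in $[0,1)$.

For $f\in L^2(\R)$ write $\Delta(f,t)=\frac12\|f-f(\cdot-t)\|_2^2$. If $Z,Z'$ are independent with law $\mu$, expanding the squares gives
\begin{equation}\label{eq:L2}
\|f\|_2^2-\|f*\mu\|_2^2=\E\Delta(f,Z-Z')\ge\E\Delta(f*\mu,Z-Z').
\end{equation}
The inequality holds because convolution with $\mu$ contracts $L^2$.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
The event that the density of $X_1$, evaluated at $X_1$, is at most $v$ has probability tending to $1$ as $v\to\infty$. By conditioning on it, we may assume that the density is bounded.

Let $\cE_n=M^{n-1}\sum_{s\in[M]^{n-1}}\|f_s\|_2^2$, so that $\cE_1<\infty$. Dilation divides squared norms by $a$, and splitting does not increase their sum. By \eqref{eq:L2},
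\[
\cE_{n+1}+\E\,\Delta_n(Z-Z')\le\frac Ma\cE_n\le\cE_n,\qquad\text{where }\Delta_n(t)=M^n\sum_{s\in[M]^n}\Delta(f_s,t).
\]
Hence $\E\Delta_n(Z-Z')\to0$. Choose $b>0$ with $\PP[|Z-Z'|\ge b]>0$. There are then numbers $t_n$ with $|t_n|\ge b$ and $\Delta_n(t_n)\to0$.

For every translate $J$ of $I$, two applications of the Cauchy--Schwarz inequality give
\[
\big|\PP[X_{n+1}\in J]-\PP[X_{n+1}\in J+t_n]\big|\le\sqrt{2|I|\,\Delta_n(t_n)} .
\]
So, for fixed $k$, the $k$ intervals $I,I+t_n,\dots,I+(k-1)t_n$ have probabilities that differ by $o(1)$. No point lies in more than $1+|I|/b$ of them. Therefore $\limsup_n\PP[X_n\in I]\le(1+|I|/b)/k$. Let $k\to\infty$.
\end{proof}

\subsection{A rate of escape}
\begin{thm}\label{thm:ball}
Let $\theta,b>0$. Suppose that the law of each $Z_n$ dominates $\theta$ times the uniform law on some interval of length $b$. For any $X_1$, any $M\ge a$, any $M$-bin causal quantizer-controller and any interval $I$ with $|I|\ge b$,
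\[
\PP[X_n\in I]\le\frac{C|I|}{\theta b\,\tau_n},
\]
where $C$ is an absolute constant.
\end{thm}

For such noise, $\|X_n\|_\beta$ is at least a constant times $\tau_n$ whenever $\tau_n$ is large. So for $\alpha>\beta+1$ the order in Theorem~\ref{thm:ach} is optimal without any lower bound on the noise tails.

The proof uses an analogue of Lemma~\ref{lem:edge} for uniform noise, also proved in the Appendix. We write $\TV$ for total variation.

\begin{lemma}\label{lem:TV}
Let $F$ be bounded, continuous and integrable, and let $F=\sum_iF_i$ be a finite sum with $F_i\ge0$. Put $\bar F_i=F_i*1_{[0,1]}$. Then
\[
\sum_i\TV(\bar F_i^2)\le2\TV(F^2)+32\Big(\|F\|_2^2-\sum_i\|\bar F_i\|_2^2\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:height}
Start with a probability density $f\le y$, where $0<y\le1$. At step $j=1,\dots,k$, dilate every current function by $a_j\ge4$, split it into $M_j\ge a_j$ nonnegative parts, and convolve each part with a translate of $1_{[0,1]}$. Let $\rho_j=\prod_{i\le j}M_i/a_i$. The functions at level $k$ satisfy
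\[
\sum_s\|f_s\|_\infty\le\rho_k\,\frac{2y}{1+ky/145}.
\]
\end{lemma}
\begin{proof}
We use induction on $k$. The bound $\rho_ky$ is immediate and suffices if $ky\le145$. Suppose that $ky>145$.

We first find a level at which the immediate bound is halved. Put $A_j=a_1\cdots a_j$, and at level $j$ let $F_s=A_jf_s/y\le1$. Define
\[
\cE_j=A_j^{-1}\sum_s\|F_s\|_2^2,\qquad\cT_j=A_j^{-1}\sum_s\TV(F_s^2).
\]
We have $\cE_0\le1/y$. Since $\TV(u*1_{[0,1]})\le2\int u$ for $u\ge0$, we also have $\cT_1\le4/y$. For $j\ge1$, Lemma~\ref{lem:TV} gives $\cT_{j+1}\le\cT_j/2+32(\cE_j-\cE_{j+1})$. Hence $\sum_{j=1}^k\cT_j\le72/y$.

It follows that $\cT_j\le1/2$ for some $1\le j\le\lceil144/y\rceil\le145/y$. Using $\|F_s\|_\infty^2\le\TV(F_s^2)/2$ and the Cauchy--Schwarz inequality at this level, we get
\[
\sum_s\|f_s\|_\infty\le y\sqrt{\rho_j\cT_j/2}\le\rho_jy/2 .
\]

For each nonzero $f_s$ at level $j$, let $\pi_s=\int f_s$ and $y_s=\|f_s\|_\infty/\pi_s$. The last convolution ensures $y_s\le1$. Apply the induction hypothesis to $f_s/\pi_s$ and the remaining $k-j$ steps. The function $v\mapsto2v/(1+(k-j)v/145)$ is increasing and concave, and $\sum_s\pi_sy_s\le\rho_jy/2$. So the sum at level $k$ is at most
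\[
\frac{\rho_k}{\rho_j}\cdot\frac{2\rho_jy}{2+(k-j)\rho_jy/145}\le\rho_k\,\frac{2y}{1+ky/145},
\]
because $\rho_j\ge1$ and $jy\le145$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Rescale so that $b=1$. We may assume $\tau_n\ge4$. Then $a\ge3/2$, $a^4\ge4$ and $(M/a)^{\tau_n}\le e^2$.

Let $k_0=\lfloor(\tau_n-1)/4\rfloor$. At each of the times $n-4i$, $1\le i\le k_0$, represent the noise as a mixture that uses its uniform component with probability $\theta$. Call the time \emph{active} if that component is used. The number $N$ of active times is binomial, so
\[
\E\frac1{N+1}\le\frac1{\theta(k_0+1)}\le\frac8{\theta\tau_n}.
\]

Condition on the set of active times, on $X_1$, and on the noises at all other times. If $N\ge1$, the state just after the first active time is uniform on a unit interval. A gap of length $l$ between active times is one step of Lemma~\ref{lem:height}, with gain $a^l\ge4$ and $M^l$ parts. Each time step after the last active one multiplies $\sum_s\|f_s\|_\infty$ by at most $M/a$.

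Lemma~\ref{lem:height} with $y=1$ and $k=N-1$ therefore bounds the conditional density of $X_n$ by $290e^2/N$. Since $|I|\ge1$, the conditional probability of $\{X_n\in I\}$ is at most $580e^2|I|/(N+1)$, including when $N=0$. Take expectations.
\end{proof}

\section{Generalizations}\label{sec:gen}
\subsection{Dependent noise with an unknown law}
The offsets in Theorem~\ref{thm:ach} depend on the laws of $X_1$ and the $Z_n$. At the price of a larger exponent, which we do not claim is optimal, both the offsets and independence can be dropped.

\begin{thm}\label{thm:dep}
Let $0<\beta<\alpha$ and $M\ge a$. There is an $M$-bin causal quantizer-controller, depending only on $a,M,\alpha,\beta$, with the following property. If $\PP[|X_1|>t]\le t^{-\alpha}$ and $\PP[|Z_n|>t\mid X_1,Z^{n-1}]\le t^{-\alpha}$ almost surely for all $n$ and $t>0$, then
\[
\|X_n\|_\beta\le C(\alpha,\beta)\,\tau_n^{1+1/\alpha}\quad\text{for all }n.
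\]
\end{thm}
\begin{proof}
Run the algorithm with $\eta=D=0$ and $\psi(r)=\min\{1,(T^{1/\alpha}/r)^\gamma\}$. By \eqref{eq:K1},
\[
\max_{1\le j\le T}V_{m+j}\le(1+G^{-\beta}V_m)\prod_{j=0}^{T-1}\psi(|Z_{m+j}|)^{-\beta}.
\]
By the conditional form of \eqref{eq:kappa}, each factor of the product has mean at most $1+\kappa/T$ given the past. Hence $\E V_n\le4e^\kappa$ as before. Now $TK\le CT^{1+1/\alpha}$, so the induction based on \eqref{eq:mass} applies with $\tau^{1+1/\alpha}$ in place of $\Lambda(\tau)$. Conclude by \eqref{eq:XV}.
\end{proof}

\subsection{Vector systems}
Consider $X_{n+1}=\mathsf AX_n+Z_n-\mathsf BU_n$ in $\R^d$. Let $E$ be the generalized eigenspace of $\mathsf A$ for the eigenvalues of modulus less than $1$. Let $a$ be the product of the moduli of the other eigenvalues, counted with multiplicity.

\begin{thm}\label{thm:vec}
Let $X_1$ have a density, and let the $Z_n$ be i.i.d.\ and not almost surely constant modulo $E$. If $M\le a$, then every $M$-bin causal quantizer-controller has $\PP[X_n\in I]\to0$ for every ball $I$.
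\end{thm}
\begin{proof}
Pass to $\R^d/E$, with any Euclidean norm. The image of $X_1$ has a density. The induced linear map has determinant of modulus $a$, so it divides the squared $L^2$ norm of a density by $a$. The image of $I$ lies in a ball $I'$. The proof of Theorem~\ref{thm:weak} now applies, with the volume of $I'$ in the Cauchy--Schwarz bound and its diameter in the count of overlapping translates.
\end{proof}

\section{Conclusion}
For scalar systems with smooth power-law noise, Theorems~\ref{thm:ach} and~\ref{thm:conv} determine the tradeoff between a fixed data rate and the $\beta$-th moment of the state, up to factors independent of the gain and the rate. Any tail exponent $\alpha>\beta$ allows stability with $\lfloor a\rfloor+1$ symbols. The cost has the same order as for bounded noise exactly when $\alpha>\beta+1$. Theorem~\ref{thm:weak} settles the case $M=a$ of stability in probability for nonconstant i.i.d.\ noise and an initial state with a density.

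We have not determined the leading constants, the order of the cost for vector systems, or the rate of escape at $M=a$ when the noise is discrete.

\appendix
\subsection{Proof of Lemma~\ref{lem:edge}}
Let $Z$ have density $g$. Write $\bar f_i=f_i*g$ and $\bar f=f*g$. Let $h,h_i,\bar h,\bar h_i$ be the $q$-th powers of $f,f_i,\bar f,\bar f_i$. Jensen's inequality gives $\bar h_i(x)\ge\E h_i(x-Z)$, and likewise for $\bar h$. Together with $h\le\sum_ih_i$, this gives
\begin{equation}\label{eq:di}
d_i:=\Phi(\bar f_i)-\Phi(f_i)\ge0,\qquad\sum_id_i\le d,\qquad\int\Big(\sum_i\bar h_i-\bar h\Big)\le d .
\end{equation}

Let $\nu(dt)=(1+|t|)^{-1-\sigma}dt$. Its density is at most $w$ and at least $cg$. For every Borel set $E$,
\begin{equation}\label{eq:nu}
\nu(E)\le C\,\PP[Z\in E]^q .
\end{equation}
Indeed, for $v\ge1$, splitting at $1+|t|=v$ gives $\nu(E)\le2v^{-\sigma}/\sigma+v^{\alpha-\sigma}\PP[Z\in E]/\theta$. Take $v=\PP[Z\in E]^{-1/\alpha}$, or let $v\to\infty$ if the probability is zero.

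\emph{Splitting.} If $b_1\ge b_2\ge\dots\ge0$, then
\begin{equation}\label{eq:gap}
\sum_ib_i^q-\Big(\sum_ib_i\Big)^q\ge(2-2^q)\sum_{i\ge2}b_i^q .
\end{equation}
To see this, add the terms to $b_1$ one at a time, and use $(v+b)^q-v^q\le(2^q-1)b^q$ for $v\ge b$.

On each interval $[k,k+1)$, $k\in\mathbb Z$, let $\iota(x)$ be a fixed index that maximizes $\bar f_i(k)$. Put
\[
h_*(x)=h_{\iota(x)}(x),\qquad r(x)=\sum_{i\ne\iota(x)}h_i(x),\qquad\bar r(x)=\sum_{i\ne\iota(x)}\bar h_i(x).
\]
By \eqref{eq:harnack}, $\bar r(x)\le C\min_j\sum_{i\ne j}\bar h_i(x)$. So \eqref{eq:gap} and \eqref{eq:di} give $\int\bar r\le Cd$. For $x\in[k,k+1)$, Jensen's inequality and the lower bound on $g$ give
\[
\int_k^{k+1}h_i\le\Big(\int_k^{k+1}f_i\Big)^q\le C\bar h_i(x).
\]
Hence $\int r\le Cd$ as well.

Since $0\le h-h_*\le r$, for all $x,y$ we have
\[
\sum_i|h_i(x)-h_i(y)|\le|h(x)-h(y)|+2r(x)+2r(y)+2\min\{h_*(x),h_*(y)\}\,1\{\iota(x)\ne\iota(y)\}.
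\]
Put $y=x-t$ and integrate over $x$. This gives $\sum_i\omega(f_i,t)\le\omega(f,t)+\chi(t)$, where $\chi(t)\ge0$ is the integral of the last three terms. Let
\[
E_x=\{t:\iota(x-t)\ne\iota(x),\ h_*(x-t)\ge h_*(x)\}.
\]
The measure $\nu$ is symmetric. Counting each pair of points from the one with the smaller value of $h_*$, we get
\[
\int\chi\,d\nu\le Cd+4\int h_*(x)\,\nu(E_x)\,dx .
\]
For $t\in E_x$ we have $\sum_{i\ne\iota(x)}f_i(x-t)\ge h_*(x)^{1/q}$. Integrating against $g$ gives
\[
h_*(x)\,\PP[Z\in E_x]^q\le\Big(\sum_{i\ne\iota(x)}\bar f_i(x)\Big)^q\le\bar r(x).
\]
By \eqref{eq:nu}, we conclude that
\begin{equation}\label{eq:split}
\sum_i\omega(f_i,t)\le\omega(f,t)+\chi(t),\qquad\int\chi\,d\nu\le Cd .
\end{equation}

\emph{Convolving.} We need two bounds. First,
\[
\omega(f_i,t)=2\Phi(f_i)-2\Phi\big(\min\{f_i,f_i(\cdot-t)\}\big),
\]
and the same identity holds for $\bar f_i$. The minimum of two convolutions with $g$ is at least the convolution of the minimum, and convolution does not decrease $\Phi$. Therefore
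\begin{equation}\label{eq:large}
\omega(\bar f_i,t)\le\omega(f_i,t)+2d_i .
\end{equation}

Second, discard any $f_i$ that vanish almost everywhere, so that $\bar f_i>0$. Since $\int g'=0$,
\[
|\bar f_i'(x)|\le\theta^{-1}\E|f_i(x-Z)-\bar f_i(x)|=2\theta^{-1}\E\big(\bar f_i(x)-f_i(x-Z)\big)_+ .
\]
By concavity, $qv^{q-1}(v-b)_+\le(v^q-b^q)_+$. Hence
\[
|\bar h_i'(x)|\le\frac2\theta\,\E\big(\bar h_i(x)-h_i(x-Z)\big)_+\le\frac2\theta\Big(\bar h_i(x)-\E h_i(x-Z)+\E|h_i(x-Z)-h_i(x)|\Big).
\]
The last step uses $\E(\E W-W)_+\le\E|W-v|$, which holds for every constant $v$. Integrating over $x$, and using that $g$ is at most $C$ times the density of $\nu$, we get
\begin{equation}\label{eq:small}
\omega(\bar f_i,t)\le|t|\int|\bar h_i'|\le C|t|\Big(d_i+\int\omega(f_i,z)\,\nu(dz)\Big).
\end{equation}

Fix $t_0\in(0,1)$. Use \eqref{eq:large} for $|t|\ge t_0$, where $w$ is at most $C(t_0)$ times the density of $\nu$. Use \eqref{eq:small} for $|t|<t_0$, noting that $\int_{|t|<t_0}|t|w(t)\,dt\le4\sqrt{t_0}$. Summing over $i$ and applying \eqref{eq:di} and \eqref{eq:split} gives
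\[
\sum_i\cP(\bar f_i)\le(1+C\sqrt{t_0})\,\cP(f)+C(t_0)\,d .
\]
Choose $t_0$ so that $C\sqrt{t_0}\le\zeta$. \qed

\subsection{Proof of Lemma~\ref{lem:sob}}
The Riesz rearrangement inequality \cite[Ch.~3]{LL} states that, for nonnegative integrable $u,k,v$, the integral $\iint u(x)k(x-y)v(y)\,dx\,dy$ does not decrease when all three functions are replaced by their symmetric decreasing rearrangements. Take $u=v=1_E$ with $|E|<\infty$, and let $k$ be the density of the measure $\nu$ above. This gives
\[
\int|E\triangle(E+t)|\,\nu(dt)\ge2\int\min\{|t|,|E|\}\,\nu(dt)=\frac4\sigma\Psi(|E|).
\]
Let $\varphi^*$ be the decreasing rearrangement of $\varphi$ on $(0,\infty)$. Integrating the last inequality over the superlevel sets of $\varphi^q$, we obtain
\begin{equation}\label{eq:rearr}
\cP(\varphi)\ge c\,\varphi^*(x)^q\,\Psi(x)\quad\text{for all }x>0 .
\end{equation}

Let $\upsilon=\max\{1/2,p-\alpha\}<1$, so that $-\sigma\le\upsilon q-1$. For $1\le x\le\ell$ we have $\Psi(x)\ge cx^{1-\sigma}$ and
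\[
\Psi(\ell)-\Psi(x)\le\int_x^\ell x^{-\sigma}(u/x)^{\upsilon q-1}du\le Cx^{1-\sigma}(\ell/x)^{\upsilon q}.
\]
Thus $\Psi(\ell)\le C(\ell/x)^{\upsilon q}\Psi(x)$, and \eqref{eq:rearr} gives
\[
\varphi^*(x)\le C\big(\cP(\varphi)/\Psi(\ell)\big)^{1/q}(\ell/x)^\upsilon .
\]
This extends to $0<x<1$, because $\sup\varphi\le C\varphi^*(1)$ by \eqref{eq:harnack}. Integrating over $(0,\ell)$ yields $1/2\le C\ell\,(\cP(\varphi)/\Psi(\ell))^{1/q}$, which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:TV}}
Let $F_i^c=F-F_i$ and $\bar F=F*1_{[0,1]}$. We have $\TV(\bar F_i^2)=2\int\bar F_i(x)|F_i(x)-F_i(x-1)|\,dx$, and
\[
|F_i(x)-F_i(x-1)|\le|F(x)-F(x-1)|+F_i^c(x)+F_i^c(x-1).
\]
Therefore
\begin{equation}\label{eq:TV}
\sum_i\TV(\bar F_i^2)\le2\int\bar F(x)|F(x)-F(x-1)|\,dx+2\int_{-1}^1\sum_i\langle F_i,F_i^c(\cdot-t)\rangle\,dt .
\end{equation}
Let $u$ and $v$ be the maximum and minimum of $F$ on $[x-1,x]$. The first integrand is at most $u(u-v)\le u^2-v^2$, hence at most the variation of $F^2$ on $[x-1,x]$. So the first term of \eqref{eq:TV} is at most $2\TV(F^2)$.

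Put $d'=\|F\|_2^2-\sum_i\|F_i\|_2^2\ge0$ and $d''=\sum_i(\|F_i\|_2^2-\|\bar F_i\|_2^2)$. The second integrand equals
\[
\langle F,F(\cdot-t)\rangle-\sum_i\langle F_i,F_i(\cdot-t)\rangle\le d'+\sum_i\Delta(F_i,t).
\]
By \eqref{eq:L2}, $d''=\sum_i\int\Delta(F_i,t)(1-|t|)_+\,dt$. The triangle inequality gives $\Delta(F_i,t)\le4\Delta(F_i,t/2)$, so
\[
\sum_i\int_{-1}^1\Delta(F_i,t)\,dt\le8\sum_i\int_{-1/2}^{1/2}\Delta(F_i,t)\,dt\le16d''.
\]
The second term of \eqref{eq:TV} is thus at most $4d'+32d''\le32(d'+d'')$. \qed

\end{document}
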